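\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\grad}{\nabla}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Normalized Gradient Descent on Random Landscapes:\\ Stretched-Exponential Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time \emph{normalized gradient descent} (NGD) passes each non-degenerate saddle point quickly, but the known bounds on its total convergence time are exponential in the dimension $d$. This paper studies the total time, maximized over initial conditions, for random polynomials of fixed degree $p$ on the sphere. Its growth turns out to be neither polynomial nor exponential. It is proved that (i) after an inverse-polynomial Gaussian perturbation of an arbitrary form of degree $p\ge3$, with high probability every trajectory converges within time $\exp(O(d^{3/4}\log d))$, and (ii) in the spherical $p$-spin glass with $p\ge13$, with high probability an open set of initial conditions needs time $\exp(d^{1/7-o(1)})$. The lower bound comes from winding valleys at the threshold energy, and it applies to every continuous descent path.
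\end{abstract}

\section{Introduction}
For a smooth objective $f$, normalized gradient descent (NGD) is the differential equation
\begin{equation}\label{eq:ngd}
\dot{\mathbf x}=-\frac{\grad f(\mathbf x)}{|\grad f(\mathbf x)|}.
\end{equation}
Its solutions follow the orbits of gradient flow at unit speed. The convergence time of NGD is therefore the length of a gradient trajectory. Unlike the running time of gradient flow, which is unbounded near every saddle, this quantity can be bounded uniformly over initial conditions.

Murray, Swenson and Kar \cite{MSK} proved that NGD spends time at most $5\sqrt\kappa\,r$ in a small $r$-ball about a saddle with condition number $\kappa$. They were motivated by high-dimensional random landscapes, which have exponentially many saddles \cite{Dauphin,Choromanska}. Their global convergence-time bound, however, adds up the local bound over all critical points, and so is exponential in the dimension. This leaves open how long NGD really takes on such landscapes.

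We study this question for the standard model, the spherical $p$-spin glass
\begin{equation}\label{eq:G}
G(x)=\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\end{equation}
where the $g_{i_1\dots i_p}$ are independent standard Gaussians and $x$ lies on the unit sphere $\Sp\subset\R^{d+1}$. In \cite{Choromanska} it models a neural network of depth $p$. For a form (homogeneous polynomial) $f$ of degree $p$, we take gradients along $\Sp$. Equivalently, we run \eqref{eq:ngd} in $\R^{d+1}$ on the objective $f(x)/|x|^p$. Let $T(f)$ be the supremum, over initial conditions in $\Sp$, of the time NGD takes to reach a critical point.

The three main results are, informally, as follows.

\textbf{Main Result 1} (Theorem \ref{thm:upper}): Exponential convergence time does not survive noise. If $f_0$ is any form of degree $p\ge3$ and norm at most one, and $\sigma\ge d^{-O(1)}$, then with high probability $T(f_0+\sigma G)\le\exp(Cd^{3/4}\log d)$. Nothing is assumed about the number or the conditioning of the critical points. Without noise, $T$ can be exponential in $d$ (Remark \ref{rem:worst}).

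\textbf{Main Result 2} (Theorem \ref{thm:lower}): No polynomial bound holds, even for pure noise. Let $p\ge13$ and $\alpha<1/7$. With high probability, $G$ has an open set of points from which \emph{every} continuous descent path to a critical point has length at least $\exp(d^\alpha)$. The cause is a thin winding valley around a local minimum. On the exponential scale, minima lying in such valleys are as numerous as all local minima together.

\textbf{Main Result 3} (Corollary \ref{cor:main}): Consequently, for $p\ge13$ the convergence time on the spin glass has intermediate growth:
\[
\exp\big(d^{1/7-o(1)}\big)\le T(G)\le\exp\big(d^{3/4+o(1)}\big).
\]

\textbf{Literature Review}: The flow \eqref{eq:ngd} was studied by Cort\'es \cite{Cortes}, and its behavior near saddles in \cite{MSK}. Length bounds under convexity or a Polyak--{\L}ojasiewicz inequality appear in \cite{GBR}. For general polynomials the closest work is by D'Acunto and Kurdyka \cite{DK21}. They bound the length of gradient trajectories in the unit ball of $\R^d$ by a quantity of order $\sqrt d\,(3p-4)^{d-1}$. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for random or perturbed polynomials.

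Slow descent is known for specially constructed objectives. In \cite{Du}, gradient descent is delayed by waiting at saddles. Nesterov's Chebyshev--Rosenbrock function has a winding valley (see \cite{Jarre}), and Example \ref{ex:valley} is a rotationally symmetric variant of it. What is new here is that such valleys occur in a landscape with independent coefficients.

Main Result 1 is a smoothed analysis in the sense of Spielman and Teng \cite{ST}. We borrow from the analysis of local max-cut \cite{ER,ABPW} the principle that slow progress forces many independent coincidences. For max-cut on the complete graph, this principle bounds the length of all improving paths by a polynomial \cite{ABPW}. Main Result 2 shows that the analogous statement on the sphere is false. The recent work \cite{CC} treats a different smoothed question, namely how iteration counts depend on the target accuracy.

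The critical points of $G$ were counted in expectation by Auffinger, Ben Arous and \v Cern\'y \cite{ABC}. Subag \cite{Subag} developed the second moment method for them, and we use his estimate for correlated pairs. Our construction depends on a cancellation at the threshold energy. It should be compared with the replica calculation of Kent-Dobias \cite{KD}, in which a low-order term of the two-point complexity around a marginal minimum vanishes at that energy.

\textbf{Organization}: Section \ref{sec:prelim} fixes notation and lists the results we quote. Section \ref{sec:examples} gives examples and intuition. Sections \ref{sec:upper} and \ref{sec:lower} state the upper and lower bounds. Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}
The degree $p\ge3$ is fixed and $d$ is sufficiently large. Our conventions are as follows.
\begin{itemize}
\item $C$ is a constant that may change from line to line. It depends only on $p$ and on the fixed exponents in the statement being proved.
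\item $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\sigma_{\min}$ is the least singular value.
\item A form $g$ of degree $j$ is identified with the symmetric tensor for which $g(x)=\ip{g}{x^{\otimes j}}$, and $\|g\|$ is the Euclidean norm of that tensor. Then $\|gg'\|\le\|g\|\|g'\|$, and $G$ is a standard Gaussian vector in the space of forms of degree $p$.
\item $\beta=\sqrt{p(p-1)}$, the threshold energy is $E_\infty=2\beta/p$, and $\Theta=\frac12\log(p-1)-\frac{p-2}{p}>0$.
\item A GOE matrix has off-diagonal variance $1$ and diagonal variance $2$.
\end{itemize}

Around $a\in\Sp$ we use the chart $\phi_a(v)=(a+v)/\sqrt{1+|v|^2}$, with $v\in a^\perp\cong\R^d$. We write
\begin{equation}\label{eq:chart}
h(v):=f(\phi_a(v))=(1+|v|^2)^{-p/2}\sum_{j=0}^pK_j(v),\qquad H:=D^2h(0),
\end{equation}
where $K_j$ is the part of $f(a+v)$ of degree $j$. When $f=G$, the $K_j$ are independent, and $K_j$ is $\binom pj^{1/2}$ times a standard Gaussian form. In that case
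\begin{equation}\label{eq:law}
\grad h(0)\sim N(0,pI),\qquad H=\beta M-pK_0I,\qquad M\sim\mathrm{GOE}.
\end{equation}

\begin{definition}[Labyrinth]\label{def:lab}
An \emph{$L$-labyrinth} of $f$ is a connected component $\Omega$ of a sublevel set $\{f<c\}\subset\Sp$ with two properties. Its diameter is at most $1/L$. It contains a non-empty open set $U$ such that every path in $\Omega$ from $U$ to a critical point has length at least $L$.
\end{definition}
A path that starts in $U$ and never increases $f$ stays in $\Omega$. So an $L$-labyrinth forces $T(f)\ge L$.

Besides the Kac--Rice formula \cite[Ch.~6]{AW}, we use the following known results.

\textbf{(F1)} \cite[Cor.~1.17]{Nguyen} Let $B$ be a fixed symmetric $d\times d$ matrix and $M\sim\mathrm{GOE}$. The probability that $B+M$ has at least $m$ eigenvalues of modulus at most $\delta m/\sqrt d$ is at most $d^m(C\delta)^{m^2/4}$.

\textbf{(F2)} Suppose the zero set of a polynomial of degree $D$ on $\R^n$ lies in a ball of radius $R$. Then it has at most $(CD)^n$ components \cite{Milnor}, and each has geodesic diameter at most $R(CD)^n$ \cite{DK06}.

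\textbf{(F3)} The unordered eigenvalues of an $n\times n$ GOE matrix have density $Z_n^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum\lambda_i^2/4}$, where \cite{Mehta}
\[
Z_n/Z_{n-1}=2^{n/2}\sqrt{2\pi}\,\Gamma(1+n/2)/\Gamma(3/2)=(n/e)^{n/2}n^{O(1)}.
\]
With probability tending to one, the ordered eigenvalues satisfy $\max_j|\lambda_j/\sqrt n-q_j|\le n^{-3/5}$, where $q_j$ is the $j/n$-quantile of the semicircle law on $[-2,2]$ \cite{EYY}.

\textbf{(F4)} (Hypercontractivity \cite[Ch.~5]{Janson}.) If $Y,Y'$ are jointly Gaussian with all canonical correlations at most $q$, then $\E[W(Y)W'(Y')]\le\|W(Y)\|_{L^{1+q}}\|W'(Y')\|_{L^{1+q}}$ for $W,W'\ge0$.

\textbf{(F5)} \cite[Thm.~5, Lemmas 6(1), 7(1)]{Subag} For each $\xi_0\in(0,1)$ there are $\delta,c>0$ with the following property. The expected number of pairs of critical points $x,x'$ of $G$ with $\xi_0<|\ip{x}{x'}|<1$ and both values in $\sqrt{d+1}\,(-E_\infty-\delta,-E_\infty)$ is at most $e^{(2\Theta-c)d}$.\footnote{The first two quoted statements bound the exponential rate by $\sup\Psi_p(\xi,u,u)$ over these overlaps $\xi$ and energies $u$, with $\Psi_p$ defined in \cite[(2.5)]{Subag}. By the third, at $u=-E_\infty$ this function extends continuously to $\xi\in[-1,1]$ and is maximal only at $\xi=0$, where it equals $2\Theta$. By its definition, lowering $u$ by at most $\delta$ raises it by at most $O(\delta)$, uniformly in $\xi$.}

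\section{Long Trajectories: Examples and Intuition}\label{sec:examples}
\subsection{Short and Long Trajectories}
\begin{example}
For a quadratic form $x^TBx$, gradient flow on $\Sp$ is $e^{-2tB}x_0/|e^{-2tB}x_0|$. In an eigenbasis, the modulus of each coordinate is log-concave in $t$, hence unimodal. So $T\le2(d+1)$, whatever the spectrum.
\end{example}

\begin{example}\label{ex:valley}
On $\mathbb C^k\cong\R^{2k}$, with $c_0=10^{-4}$, consider the quartic
\begin{equation}\label{eq:P}
P(\omega)=\sum_{j=1}^k(|\omega_j|^2-1)^2+\sum_{j=1}^{k-1}|\omega_{j+1}-\omega_j^2|^2+c_0|\omega_1-1|^2 .
\end{equation}
Its minimum is at $\mathbf 1=(1,\dots,1)$. The two sums confine a low-lying path to a tube around the curve $\omega_j=\exp(i2^{j-1}\theta)$. The last term drives $\theta$ to zero. While $\omega_1$ makes a quarter turn, $\omega_k$ makes $2^{k-3}$ turns.

The slope along the tube is of order $2^{-k}$, so the valley survives perturbations that are $o(2^{-k})$ in $C^1$. Now shrink it by a factor $r$. Uncontrolled terms of degree six and higher then have relative size $r^2$. For $r=2^{-2k/3}$ they are harmless, and the length $r2^k$ is still exponential in $k$. A long valley can thus be forced by prescribing five derivatives at one point.
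\end{example}

\subsection{Random Landscapes}
The spin glass has about $e^{\Theta d}$ local minima. One expects any local pattern of probability $e^{-o(d)}$ to occur at some of them. Prescribing five derivatives in $m$ directions, to $O(m)$ bits each, should cost $e^{-\mathrm{poly}(m)}$, which is affordable when $m$ is a small power of $d$.

There is an obstruction. When the other $d-m$ variables relax to equilibrium, they add a negative quartic term of order $\sqrt d$ to the objective. A Gaussian fluctuation large enough to offset it is too improbable. The curvature of the sphere, however, adds a positive quartic term proportional to the energy. At the threshold energy the two cancel to leading order; see \eqref{eq:cancel}.

The same count limits what can occur. No Hessian has more than $O(\sqrt d)$ eigenvalues close to zero. So the landscape is locally a problem in $O(\sqrt d)$ variables, which bounds the time spent in any small ball. The main work in the upper bound is to show that crossing such a ball lowers $f$ by a definite amount.

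\section{A Subexponential Convergence-Time Bound}\label{sec:upper}
\begin{theorem}[Smoothed Convergence Time]\label{thm:upper}
Let $p\ge3$ and $b\ge0$. There is a constant $C$ such that, for all large $d$, every form $f_0$ of degree $p$ with $\|f_0\|\le1$, and every $\sigma\ge d^{-b}$,
\[
\Prob\Big(T(f_0+\sigma G)\le\exp(Cd^{3/4}\log d)\Big)\ge1-e^{-d}.
\]
\end{theorem}

\begin{remark}[Convergence to minima]
The perturbed objective is almost surely a Morse function. By the stable manifold theorem, used as in \cite{MSK}, the point reached within this time is a local minimum for almost every initial condition.
\end{remark}

\begin{remark}[Noise is necessary]\label{rem:worst}
For $p\ge5$, the Taylor polynomial of degree five of $h$ in \eqref{eq:chart} can be chosen freely. Take it to be $Q(y)+|z|^2/2$, in the notation of Proposition \ref{prop:lab} below, with $k=\lfloor d/2\rfloor$. That proposition then gives a form with $T(f)\ge2^{d/6-3}$.
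\end{remark}

\section{Labyrinths at the Threshold Energy}\label{sec:lower}
\begin{theorem}[Abundance of Labyrinths]\label{thm:lower}
Let $p\ge13$ and $0<\alpha<1/7$. With probability tending to one, $G$ has at least $e^{(\Theta-o(1))d}$ non-degenerate local minima that have value $-(E_\infty+o(1))\sqrt d$ and lie in an $\exp(d^\alpha)$-labyrinth.
\end{theorem}
The exponent $\Theta$ is optimal, because the expected number of all local minima is $e^{(\Theta+o(1))d}$ \cite{ABC}. Taking $f_0=0$ in Theorem \ref{thm:upper}, we obtain the following.

\begin{corollary}\label{cor:main}
Let $p\ge13$ and $0<\alpha<1/7$. With probability tending to one,
$\exp(d^\alpha)\le T(G)\le\exp(Cd^{3/4}\log d)$.
\end{corollary}

\begin{remark}[Other dynamics]
Definition \ref{def:lab} involves only sublevel sets. The lower bound therefore holds for every continuous method of at most unit speed that never increases the objective, including preconditioned flows and steepest descent in other norms. Since $U$ is open, discarding a null set of initial conditions does not help.
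\end{remark}

\begin{remark}[What remains open]
The labyrinths are very small. Theorem \ref{thm:lower} does not bound the time from a uniformly random initial point, nor the cost of methods that can jump across a valley wall. The condition $p\ge13$ is used only in the second moment estimate. We do not prove the lower bound for $3\le p\le12$, and we do not determine the exponent between $1/7$ and $3/4$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
\subsection{Eliminating the Stiff Directions}
Both proofs use a quantitative Lyapunov--Schmidt reduction. Fix $A\ge1$ and let $\rho=d^{-4A-1}$. Call a point $a$, together with an orthogonal splitting $v=(y,z)$ of $a^\perp$, \emph{admissible} for $f$ if
\[
\|f\|\le d^A,\qquad|\grad h(0)|\le\rho,\qquad\|H_z^{-1}\|\le d^A,\qquad\text{where }H_z=\partial_z^2h(0).
\]

\begin{lemma}\label{lem:red}
Fix a point and splitting admissible for $f_1$. For complex $(f,y)$ with $\|f-f_1\|,|y|\le8\rho$, the equation $\partial_zh(y,z)=0$ has exactly one solution $z_f(y)$ with $|z|\le\sqrt\rho$. The maps $z_f(y)$ and $F_f(y):=h(y,z_f(y))$ are holomorphic in $(f,y)$, real on real arguments, and bounded by $d^C$. Their derivatives of order at most six are bounded by $d^C$ when $\|f-f_1\|,|y|\le4\rho$. For real arguments in this range and $|z|\le\sqrt\rho$,
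\begin{equation}\label{eq:red}
|z-z_f(y)|+|F_f(y)-h(y,z)|+|\grad F_f(y)|\le d^C|\grad h(y,z)|.
\end{equation}
\end{lemma}
\begin{proof}
Replacing $|v|^2$ by $v^Tv$ extends $h$ holomorphically to $|v|<1/2$, with $|h|\le C\|f\|$. So its derivatives of any fixed order are at most $C\|f\|$ on $|v|\le1/4$. Consider $z\mapsto z-H_z^{-1}\partial_zh(y,z)$, with $H_z$ computed from $f_1$. On $|z|\le\sqrt\rho$ this map has Lipschitz constant at most $Cd^{2A}\sqrt\rho\le1/2$. It moves the origin by at most $Cd^{2A}\rho\le\sqrt\rho/2$.

The contraction principle gives $z_f$, its holomorphy, and the estimate $|z-z_f(y)|\le2d^A|\partial_zh(y,z)|$. Cauchy's estimates bound the derivatives. The rest of \eqref{eq:red} follows from $\grad F_f(y)=\partial_yh(y,z_f(y))$ and the Lipschitz bounds on $h$ and $\grad h$.
\end{proof}

\subsection{The Upper Bound}
NGD is unchanged when $f$ is multiplied by a positive constant. So we may write $f=f_0+G$ with $\|f_0\|\le d^b$. Take $A=b+p+1$. Then $\|f\|\le d^A$ except with probability $e^{-2d}$, and in that case $f$ and $\grad f$ are $d^C$-Lipschitz on $\Sp$.

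Fix a $\rho^2$-net $\mathcal N$ of $\Sp$ of size $e^{Cd\log d}$, and an orthonormal basis of $a^\perp$ for each $a\in\mathcal N$. A \emph{coordinate splitting} is a partition of this basis into two parts. There are at most $e^{Cd\log d}$ pairs of a net point and a coordinate splitting. Set
\[
m=\lceil C_0\sqrt d\rceil,\quad k=\lceil d^{1/4}\rceil,\quad\eta=\frac{\rho}{2k},\quad s=d^{-C_1k},\quad\e=\exp(-C_2d^{3/4}\log d),
\]
where $C_0,C_1,C_2$ are large constants, chosen in this order.

\begin{lemma}[Few soft directions]\label{lem:soft}
Except with probability $2e^{-2d}$, we have $\|f\|\le d^A$, and every $x$ with $|\grad f(x)|\le\rho^2$ is within $\rho^2$ of a net point that has an admissible coordinate splitting with $\dim y\le m$.
\end{lemma}
\begin{proof}
Condition on $K_0$ and apply \eqref{eq:law} and (F1). At a given net point, $H$ has $m$ or more eigenvalues in $[-1/d,1/d]$ with probability at most $d^m(C/d)^{m^2/4}$. For large $C_0$, except with probability $e^{-2d}$, this happens at no net point.

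Let $a$ be the net point nearest to $x$. Then $|\grad h(0)|\le Cd^A\rho^2\le\rho$. Put $\delta=1/(2d^2)$. Choose a principal submatrix $H_J$ that maximizes $\delta^{-|J|}|\det H_J|$, the empty determinant being one.

Compare $J$ with the sets obtained by removing one or two indices. This shows that the principal minors of $H_J^{-1}$ of order $i\le2$ have modulus at most $\delta^{-i}$. By symmetry, all entries of $H_J^{-1}$ have modulus at most $\sqrt2/\delta$, so $\|H_J^{-1}\|\le3d^3\le d^A$.

Adding one or two indices shows in the same way that the Schur complement of $H_J$ has entries of modulus at most $\sqrt2\delta$. Thus $H$ is within $1/d$ of a matrix of rank $|J|$, which forces $d-|J|<m$. Let $z$ consist of the coordinates in $J$.
\end{proof}

The next lemma shows that separated, nearly critical points are linearly independent. This is what lets a perturbation of fixed degree act independently at many points of a curve.

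\begin{lemma}[General position]\label{lem:gen}
With probability at most $e^{-2d}$, we have $\|f\|\le d^A$ and there are $x_1,\dots,x_k\in\Sp$ such that
\[
\eta\le|x_i-x_j|\le1\ \ (i\ne j),\qquad|\grad f(x_i)|\le s,\qquad\sigma_{\min}[x_1\cdots x_k]\le s.
\]
\end{lemma}
\begin{proof}
In this proof $C$ does not depend on $C_1$. For a tuple in $\Sp^k$, let $\delta_i$ be the distance from $x_i$ to the span of its predecessors, so that $\delta_1=1$. Let $\mathcal X$ be the random set of tuples with
\[
\eta/2\le|x_i-x_j|\le3/2\ \ (i\neq j),\qquad\delta_k\le2ks,\qquad|\grad f(x_i)|\le d^{A+1}s.
\]
Suppose a tuple as in the statement exists. Take a unit vector $(c_i)$ with $|\sum c_ix_i|\le s$, and relabel so that $|c_k|\ge k^{-1/2}$. Moving each point by at most $s$ then gives a tuple in $\mathcal X$. So $\mathcal X$ has uniform measure at least $(s/C)^{dk}$.

We now bound the expected measure of $\mathcal X$. Fix a linearly independent tuple that satisfies the separation condition. Let $e$ run over an orthonormal basis of the orthogonal complement of its span, which has dimension $n=d+1-k$. The $n$ Gaussian vectors $(\partial_ef(x_i))_{i\le k}$ are independent. Each has covariance $p\Gamma$, where $\Gamma$ is the Gram matrix of the tensors $x_i^{\otimes(p-1)}$.

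For $i<k$, take a unit linear form $\ell$ that vanishes at $x_1,\dots,x_{i-1}$ and has $\ell(x_i)=\delta_i$. Take a unit linear form $\ell'$ that vanishes at $x_k$ and has $\ell'(x_i)\ge\eta/4$. The form $\ell\ell'\ip{x_i}{\cdot}^{p-3}$ has norm at most one. Hence $x_i^{\otimes(p-1)}$ is at distance at least $\eta\delta_i/4$ from the span of the tensors of $x_k,x_1,\dots,x_{i-1}$. It follows that $\sqrt{\det\Gamma}\ge\prod_{i<k}(\eta\delta_i/4)$. The gradient condition therefore has probability at most
\[
d^{Cdk}s^{nk}\prod_{i<k}\delta_i^{-n}.
\]

Under the uniform measure on $\Sp^k$, the $\delta_i$ are independent. Covering a great subsphere by caps shows that $\{\delta_i\le t\}$ has measure at most $C^dt^{d+2-i}$. For $i<k$ the exponent exceeds $n$, so $\delta_i^{-n}$ has mean at most $C^d$. For $i=k$ the exponent is $n+1$. Thus the expected measure of $\mathcal X$ is at most $d^{Cdk}s^{nk+n+1}$.

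By Markov's inequality, the probability in the statement is at most
\[
d^{Cdk}s^{nk+n+1-dk}=d^{Cdk}s^{d+2-k^2}\le d^{Cdk}s^{d/2}.
\]
This is below $e^{-2d}$ when $C_1$ is large.
\end{proof}

\begin{proposition}[No flat paths]\label{prop:flat}
Except with probability $4e^{-2d}$, the conclusion of Lemma \ref{lem:soft} holds and there is no path, with endpoints at distance $\rho/2$, on which $|\grad f|\le\e$ and $\max f-\min f\le\e$.
\end{proposition}
\begin{proof}
In this proof $C$ does not depend on $C_2$. Exclude the exceptional events of Lemmas \ref{lem:soft} and \ref{lem:gen}, and suppose such a path starts at $x$. Choose points $x_i$ on it with $|x_i-x|=i\eta$, for $1\le i\le k$. By Lemma \ref{lem:gen}, $\sigma_{\min}[x_1\cdots x_k]>s$.

Take the net point $a$ and the splitting that Lemma \ref{lem:soft} gives for $x$, and let $m'=\dim y\le m$. Write $x_i=\phi_a(y_i,z_i)$. Round $y_i$ to a point $\hat y_i$ of a fixed $\e$-net of $\{|y|\le\rho\}$ of size at most $(3/\e)^{m'}$. Define
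\[
\hat x_i(f)=\phi_a(\hat y_i,z_f(\hat y_i)),\qquad
\Phi(f)=\Big(\big(\grad F_f(\hat y_i)\big)_{i\le k},\ \big(F_f(\hat y_i)-F_f(\hat y_k)\big)_{i<k}\Big)\in\R^n,
\]
where $n=km'+k-1$. Lemma \ref{lem:red} gives $|\hat x_i-x_i|\le d^C\e$ and
\begin{equation}\label{eq:bad}
|\Phi(f)|\le d^C\e,\qquad\sigma_{\min}[\hat x_1\cdots\hat x_k]\ge s/2.
\end{equation}
Now fix $a$, the splitting and the $\hat y_i$. Let $\mathcal B$ be the set of forms for which the splitting is admissible and \eqref{eq:bad} holds. We bound $\Prob(f\in\mathcal B)$.

First we show that $D\Phi$ is quantitatively onto at each $f\in\mathcal B$. There are linear forms $\ell_i$ of norm at most $2/s$ with $\ell_i(\hat x_i)=1$ and $\ell_i(\hat x_j)=0$ for $j\neq i$. For any $w_1,\dots,w_k\in\R^{d+1}$, the form
\[
g=\sum_i\ell_i^{p-1}\Big(\ip{w_i}{\cdot}-\tfrac{p-1}{p}\ip{w_i}{\hat x_i}\,\ell_i\Big)
\]
has Euclidean gradient $w_i$ at $\hat x_i$, because $p\ge3$. By Euler's identity, we can thus prescribe the value and the gradient of $g\circ\phi_a$ at all $k$ points. Prescribe the $z$-gradients to be zero. Then adding a small multiple of $g$ to $f$ leaves each $z_f(\hat y_i)$ unchanged, so $D\Phi(f)g$ consists of the prescribed $y$-gradients and differences of values. Hence $D\Phi(f)$ has a right inverse of norm at most $Cks^{-p}\le1/\tau$, where $\tau=s^{p+1}$.

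Fix orthonormal coordinates on the space of forms, whose dimension is $N\le(d+1)^p$. Choose an $n\times n$ submatrix of $D\Phi(f)$ with determinant of maximal modulus. By Cramer's rule, every column of $D\Phi(f)$ is a combination of its columns with coefficients of modulus at most one. Its least singular value is therefore at least $\tau/\sqrt{nN}$.

Divide $\mathcal B$ into at most $N^n$ classes according to the chosen columns. Fix a class, and condition on the other $N-n$ coordinates of $f$. Cover the range of the remaining coordinates by $(d^C/\tau)^n$ cubes of diameter $\tau d^{-C}$. Since $\|D^2\Phi\|\le d^C$ within distance $\rho$ of $\mathcal B$, the cubes can be taken so small that any two members $f,f'$ of the class in one cube satisfy
\[
|\Phi(f)-\Phi(f')|\ge\frac{\tau}{2\sqrt{nN}}\|f-f'\|.
\]
By \eqref{eq:bad}, the class meets each cube in a set of diameter at most $d^C\e/\tau$. The Gaussian density is at most one, so $\Prob(f\in\mathcal B)\le(d^C\e/\tau^2)^n$.

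Finally, sum over net points, splittings and the $\hat y_i$. Since $n\log(d/\tau)\le Ck^2m\log d\le Cd\log d$, the total is at most
\[
e^{Cd\log d}\max_{m'\le m}\,(3/\e)^{km'}(d^C\e/\tau^2)^{km'+k-1}\le e^{Cd\log d}\e^{k-1}.
\]
This is below $e^{-2d}$ when $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on the event of Proposition \ref{prop:flat}. As in \cite{MSK}, we combine the identity $\frac{d}{dt}f(\mathbf x(t))=-|\grad f(\mathbf x(t))|$ with a dyadic decomposition. The time spent in $\{|\grad f|>\rho^2\}$ is at most $2d^A/\rho^2$. For $\theta=2^{-i}\rho^2$, $i\ge0$, let $X_\theta=\{\theta/2<|\grad f|\le\theta\}$. The time spent in a set $X\subset X_\theta$ is at most
\begin{equation}\label{eq:diss}
2\theta^{-1}\mathcal L^1(f(X)),
\end{equation}
where $\mathcal L^1$ is Lebesgue measure.

\emph{Levels $\theta<e^{-d^2}$.} Take a $\theta$-net of $\Sp$ of size at most $(C/\theta)^d$. Let $N_\theta$ count its points with $|\grad f|\le d^{A+1}\theta$. By \eqref{eq:law}, $\E N_\theta\le d^{Cd}$. Each point of $X_\theta$ is within $\theta$ of a counted point, and their values differ by at most $d^C\theta^2$. By \eqref{eq:diss}, every trajectory spends time at most $d^C\sum_\theta\theta N_\theta$ at these levels. By Markov's inequality this is at most one, except with probability $e^{-2d}$.

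\emph{The remaining $O(d^2)$ levels.} Cut a trajectory into pieces, ending each piece when it first reaches distance $\rho/2$ from its starting point. On a completed piece, either $f$ drops by more than $\e$, or $|\grad f|>\e$ somewhere. In the second case $|\grad f|\ge\e/2$ for time at least $d^{-C}\e$. In both cases $f$ drops by at least $\e^3$. So there are at most $1+2d^A\e^{-3}$ pieces.

Consider a piece that meets $X_\theta$. By Lemma \ref{lem:soft}, it lies in $\phi_a(\{|v|\le2\rho\})$ for some $a$ that has an admissible splitting with $\dim y\le m$. Let $\Pi$ be the Taylor polynomial of $F_f$ of degree $d^3$. By Cauchy's estimates, it approximates $F_f$ in $C^1$ on $|y|\le2\rho$ to within $d^C2^{-d^3}\le\theta$. By \eqref{eq:red}, for some $\theta'=d^C\theta$, all points of the piece that lie in $X_\theta$ satisfy
\[
y\in Y:=\{|y|\le2\rho,\ |\grad\Pi(y)|\le\theta'\},\qquad|h(y,z)-\Pi(y)|\le\theta'.
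\]
The set $Y$ is the projection of the zero set of
\[
(|y|^2+u_1^2-4\rho^2)^2+(|\grad\Pi(y)|^2+u_2^2-\theta'^2)^2 .
\]
By (F2), $Y$ has at most $d^{Cm}$ components, and $\Pi$ varies by at most $d^{Cm}\theta$ on each. So by \eqref{eq:diss}, the piece spends time at most $d^{Cm}$ in $X_\theta$.

Summing over levels and pieces gives $T(f)\le d^{Cm}\e^{-3}\le\exp(Cd^{3/4}\log d)$. The failure probability is at most $5e^{-2d}\le e^{-d}$.
\end{proof}

\subsection{A Local Criterion for a Labyrinth}
From now on $p\ge5$ and $A=p+1$, and the letters $k,m,\e$ take new values. Let $a$ be a critical point of $f$, so that $K_1=0$. By \eqref{eq:chart}, the homogeneous parts of $h$ are $h_2=\frac12v^THv$, $h_3=K_3$ and
\[
h_4=K_4-\tfrac p2|v|^2h_2-\tfrac{p(p-2)}8K_0|v|^4,\qquad h_5=K_5-\tfrac p2|v|^2K_3.
\]
Suppose $H=H_y\oplus H_z$ is block diagonal, with $H_z$ invertible. Put $w(y)=\partial_zK_3(y,0)$ and $\zeta(y)=-H_z^{-1}w(y)$. Then $z_f(y)=\zeta(y)+O(|y|^3)$. Since $\partial_zh$ vanishes at $z_f(y)$, we get $F_f(y)=h(y,\zeta(y))+O(|y|^6)$. Expanding gives $F_f=K_0+F_2+\dots+F_5+O(|y|^6)$, where
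\begin{equation}\label{eq:jet}
\begin{aligned}
F_2&=\tfrac12y^TH_yy,&F_4&=K_4(y,0)-\tfrac p2|y|^2F_2+R_4,\\
F_3&=K_3(y,0),&F_5&=K_5(y,0)-\tfrac p2|y|^2F_3+R_5,
\end{aligned}
\end{equation}
and
\[
R_4=-\tfrac{p(p-2)}8K_0|y|^4-\tfrac12w^TH_z^{-1}w,\qquad
R_5=\ip{\partial_zK_4(y,0)}{\zeta}+\tfrac12\zeta^T\partial_z^2K_3(y,0)\zeta.
\]
For an integer $k\le d/2$, with $P$ as in \eqref{eq:P}, set
\[
m=2k,\qquad r=2^{-2k/3},\qquad\e=r^6,\qquad Q(y)=r^4P(\mathbf 1+y/r).
\]
The homogeneous parts of $Q$ satisfy $Q_0=Q_1=Q_5=0$ and $\|Q_j\|\le Cmr^{4-j}$ for $j=2,3,4$. Say that $(K_0,K_2,\dots,K_5)$ \emph{matches} $Q$ if there are orthonormal coordinates $(y,z)\in\R^m\times\R^{d-m}$ in which
\[
H=H_y\oplus H_z,\qquad H_z\succeq I,\qquad\|F_j-Q_j\|\le\e\quad(2\le j\le5),
\]
with $F_j$ defined by \eqref{eq:jet}.

\begin{proposition}\label{prop:lab}
Suppose $k/\log d\to\infty$ and $\|f\|\le d^{p+1}$. Let $a$ be a critical point at which $(K_0,K_2,\dots,K_5)$ matches $Q$. Then $a$ is a non-degenerate local minimum and lies in a $2^{k/3-2}$-labyrinth.
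\end{proposition}
\begin{proof}
The quadratic part of $P(\mathbf 1+u)$ is at least $c_0|u_1|^2+\sum_j|u_{j+1}-2u_j|^2\ge4^{-k}|u|^2/C$. Since $\e=o(r^24^{-k})$, it follows that $H_y\succ0$. This proves the first claim.

Lemma \ref{lem:red} applies on the box $\mathcal D=\{|y|\le4\sqrt k\,r,\ |z|\le\sqrt\rho\}$. Use the variable $\omega=\mathbf 1+y/r$. By Taylor's theorem, on this box
\begin{equation}\label{eq:approx}
\big\|r^{-4}(F_f-K_0)-P\big\|_{C^1(\omega)}\le d^Cr^2=o(2^{-k}).
\end{equation}
Also $\partial_z^2h\succeq I/2$ on $\mathcal D$, so $h(y,z)\ge F_f(y)+\frac14|z-z_f(y)|^2$.

Consider the points of $\mathcal D$ at which $h<K_0+\frac52c_0r^4$. They satisfy $P(\omega)\le3c_0$ and $|z-z_f(y)|\le r^2$. The first inequality implies
\begin{equation}\label{eq:tube}
0.99\le|\omega_j|\le1.01,\qquad|\arg(\omega_{j+1}/\omega_j^2)|\le0.02,\qquad\operatorname{Re}\omega_1\ge-0.51.
\end{equation}
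These points therefore have $|y|\le3\sqrt k\,r$ and $|z|\le d^Cr$, and they stay away from $\partial\mathcal D$. Let $\Omega$ be the component of $\{f<K_0+\frac52c_0r^4\}$ that contains $a$. It lies in $\phi_a(\mathcal D)$ and has diameter at most $d^Cr\le2^{-k/3}$.

On the curve $\omega_j=\exp(i2^{j-1}\theta)$, $0\le\theta\le\pi/2$, we have $P\le2c_0$. Its lift $z=z_f(y)$ thus lies in $\Omega$. So the open set $U=\Omega\cap\{|\arg\omega_1-\pi/2|<0.1\}$ is not empty.

Next we locate the critical points in $\Omega$. The rotation $\omega_j\mapsto e^{i2^{j-1}\theta}\omega_j$ preserves both sums in \eqref{eq:P}. Its generator has norm at most $2^k$ on $\Omega$, and the derivative of $P$ along it is $2c_0\operatorname{Im}\omega_1$. At a critical point of $f$, \eqref{eq:red} and \eqref{eq:approx} give $|\grad P|=o(2^{-k})$. Hence $\operatorname{Im}\omega_1=o(1)$, and then $\arg\omega_1=o(1)$ by \eqref{eq:tube}.

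Take any path in $\Omega$ from $U$ to a critical point. Let $\Delta_j$ be the net change of a continuous argument of $\omega_j$ along it. Then $|\Delta_1|\ge1.4$, and $|\Delta_{j+1}-2\Delta_j|\le0.04$ by \eqref{eq:tube}. It follows that $|\Delta_k|\ge1.36\cdot2^{k-1}$. So $\omega_k$ travels a distance of at least $2^{k-1}$, and the path on $\Sp$ has length at least $r2^{k-2}=2^{k/3-2}$.
\end{proof}

\subsection{The Lower Bound}
Let $f=G$, $k=\lceil5d^\alpha\rceil$ and $\gamma=d^{-2/7}$. Then $2^{k/3-2}\ge\exp(d^\alpha)$. Since $\alpha<1/7$,
\begin{equation}\label{eq:budget}
m^2\gamma d+m^5/\gamma+m^6=o(d).
\end{equation}
At a point $a$, put $t=-pK_0/\beta$, so that $H=\beta(M+tI)$. Let $\mathcal E_a$ be the event that
\[
0\le t-(2+\gamma)\sqrt d\le1/d,\qquad\|H\|\le5\beta\sqrt d,\qquad(K_0,K_2,\dots,K_5)\text{ matches }Q.
\]
This is a closed, rotation-invariant condition that does not involve $K_1$. Let $\mathcal Z$ be the number of critical points $a$ at which $\mathcal E_a$ holds, and put $W_a=|\det H|\,1_{\mathcal E_a}$. The Kac--Rice formula gives
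\begin{equation}\label{eq:KR}
\E\mathcal Z=\operatorname{vol}(\Sp)\,(2\pi p)^{-d/2}\,\E W_a.
\end{equation}

\begin{proposition}[First moment]\label{prop:first}
For $p\ge5$ we have $\E\mathcal Z\ge e^{\Theta d-o(d)}$ and $W_a\le e^{Cd}\,\E W_a$.
\end{proposition}
\begin{proof}
The condition on $t$ has probability $\exp(-E_\infty^2d/2-o(d))$. Fix such a $t$. All estimates below are uniform in it.

\emph{Step 1: The spectrum.} Let $\nu_1\le\dots\le\nu_m$ be the eigenvalues of $D^2Q(0)$. They lie in $[0,Cmr^2]$. We require $m$ ``soft'' eigenvalues of $M$ to have the form $-t+\mu_i/\beta$, with
\[
\mu_i\in\nu_i+[2i\e^2,(2i+1)\e^2].
\]
The $\mu_i$ are then at distance at least $\e^2$ from zero and from each other. We require the other $n=d-m$ eigenvalues $\lambda_j$ to satisfy the rigidity estimate of (F3) for size $n$.

For $|t'-t|\le1/d$ we then have $(\lambda_j+t')/\sqrt d=(q_j+2+\gamma)(1+O(\gamma))$, because $d^{-3/5}\le\gamma^2$. Under the semicircle law, $\log(q+2)$ has mean $1/2$. The mean of $(q+x)^{-1}$ is $(x-\sqrt{x^2-4})/2$ for $x\ge2$. Comparing sums of monotone functions with their integrals gives
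\begin{equation}\label{eq:spec}
\prod_j(\lambda_j+t')\ge e^{\Lambda-C\gamma d},\qquad
\sum_j\frac1{\lambda_j+t}=\sqrt d\,\big(1+O(\sqrt\gamma)\big),\qquad
\sum_j\frac1{(\lambda_j+t)^2}\le\frac C{\sqrt\gamma},
\end{equation}
where $\Lambda=\frac d2(\log d+1)$.

Factor the eigenvalue density of size $d$ into the density of size $n$ and the terms that involve soft eigenvalues. Each soft eigenvalue contributes three factors: a Gaussian weight at least $e^{-d-C\gamma d}$, an interaction with the $\lambda_j$ at least $e^{\Lambda-C\gamma d}$, and a ratio $Z_{j-1}/Z_j\ge e^{d-\Lambda-C\gamma d}$ with $n<j\le d$. Their product is at least $e^{-C\gamma d}$.

The mutual interaction of the soft eigenvalues, their contribution to $\det(M+tI)$ and the volume of their range together give at least $\e^{Cm^2}\ge e^{-Cm^3}$. If $\mathcal S$ denotes the spectral event just described, then
\begin{equation}\label{eq:det}
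\E\big[|\det H|\,1_{\mathcal S}\mid t\big]\ge\beta^de^{\Lambda-Cm\gamma d-Cm^3}=\beta^de^{\Lambda-o(d)}.
\end{equation}

On $\mathcal S$ we have $\|H\|\le5\beta\sqrt d$. Let $y$ range over the soft eigenspace and $z$ over its complement. Then $H_z\succeq I$. The coordinates $y$ can be chosen, as a measurable function of $H$, so that $\|F_2-Q_2\|\le\e$.

\emph{Step 2: Orders three to five.} Condition on $K_0$ and $H$, with $\mathcal S$ holding. The forms $K_3,K_4,K_5$ keep their laws in the chosen coordinates, and their parts of different degree in $z$ are independent. For $|y|=1$, the vector $w(y)$ is centered Gaussian with covariance $3\binom p3I=\frac12\beta^2(p-2)I$. By \eqref{eq:spec},
\begin{equation}\label{eq:cancel}
\E R_4(y)=\frac{\beta(p-2)}4\Big(\frac t2-\sum_j\frac1{\lambda_j+t}\Big)|y|^4=O\big(\sqrt{\gamma d}\big)\,|y|^4.
\end{equation}
This is the cancellation at the threshold: both terms in the bracket are asymptotic to $\sqrt d$.

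For $|y|=1$ we also have $\operatorname{Var}R_4(y)\le C\tr H_z^{-2}\le C/\sqrt\gamma$. Given $w$, the variable $R_5(y)$ is centered Gaussian with variance at most $C(|\zeta|^2+|\zeta|^4)$. Since $\E|\zeta|^4\le C(\tr H_z^{-2})^2$, this gives $\E R_5(y)^2\le C/\gamma$.

By polarization, a random form $R$ of degree $j\le5$ on $\R^m$ satisfies $\E\|R\|^2\le Cm^j\sup_{|y|=1}\E R(y)^2$. Apply this to $R_4-\E R_4$ and to $R_5$, and note that the form $|y|^4$ has norm at most $m$. We obtain
\[
\E\big(\|R_4\|^2+\|R_5\|^2\big)\le C(m^2\gamma d+m^5/\gamma).
\]
So with probability at least $1/2$, $\|R_4\|^2+\|R_5\|^2$ is at most twice this bound, which is $o(d)$ by \eqref{eq:budget}.

The forms $K_j(\cdot,0)$, $j=3,4,5$, are independent of each other and of $(R_4,R_5)$. Each is a fixed multiple of a standard Gaussian in dimension at most $m^5$. It therefore falls within $\e$ of a given form $V$ with probability at least $\exp(-C\|V\|^2-Cm^6)$. Reveal the three forms in order. By \eqref{eq:jet}, the condition $\|F_j-Q_j\|\le\e$ asks $K_j(\cdot,0)$ to fall within $\e$ of an already determined form $V$ with $\|V\|^2=o(d)$. Hence $\mathcal E_a$ has conditional probability at least $e^{-o(d)}$.

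\emph{Step 3: The count.} Together with \eqref{eq:det}, this gives
\[
\E W_a\ge\beta^d\exp\big(\Lambda-E_\infty^2d/2-o(d)\big).
\]
Since $W_a\le(5\beta\sqrt d)^d$, the second claim follows. For the first, insert $\operatorname{vol}(\Sp)=(2\pi e/d)^{d/2}e^{o(d)}$ into \eqref{eq:KR}. The resulting exponential rate is $1+\frac12\log(p-1)-E_\infty^2/2=\Theta$.
\end{proof}

\begin{proposition}[Second moment]\label{prop:second}
For $p\ge13$ we have $\E\mathcal Z^2\le(1+o(1))(\E\mathcal Z)^2$.
\end{proposition}
\begin{proof}
For $J\subset\{1,\dots,p\}$, consider the tensors that equal $a$ in the slots outside $J$ and are orthogonal to $a$ in the slots in $J$. These $2^p$ subspaces are mutually orthogonal. Let $V_a$ be the space of symmetric tensors whose components with $|J|>5$ vanish. After normalization, the coefficients of $K_0,\dots,K_5$ are orthonormal coordinates of the projection of $G$ onto $V_a$. Write them as $(X,Y)$, where $X=\grad G(a)/\sqrt p$. Then $W_a=W(Y)$ for a function $W$. Define $(X',Y')$ in the same way at a second point $a'$.

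Let $\xi=\ip{a}{a'}$. A component of a tensor in $V_a$ and a component of a tensor in $V_{a'}$ have at least $p-10$ common slots in which they equal $a$ and $a'$, respectively. Summing over components, unit vectors in $V_a$ and $V_{a'}$ have inner product at most
\[
q:=2^p|\xi|^{3}.
\]
So the covariance matrix of $(X,Y,X',Y')$ has spectrum in $[1-q,1+q]$.

Suppose $q\le1/2$. The density of $(X,X')$ at zero is at most $(2\pi)^{-d}(1-q)^{-d}$. Given $X=X'=0$, the pair $(Y,Y')$ is centered Gaussian. Its covariance is a Schur complement, so its spectrum again lies in $[1-q,1+q]$. Its canonical correlations are therefore at most $q/(1-q)\le2q$.

Each marginal covariance of this pair equals $I$ minus a positive semidefinite matrix of rank at most $2d$. Each marginal density is thus at most $(1-q)^{-d}$ times the standard Gaussian density. By (F4) and the bound $W_a\le e^{Cd}\E W_a$,
\[
\E\big[W_aW_{a'}\mid X=X'=0\big]\le\Big((1-q)^{-d}\,\E W_a^{1+2q}\Big)^{2/(1+2q)}\le e^{Cqd}(\E W_a)^2.
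\]

Let $\xi_0$ satisfy $2^p\xi_0^3\le1/2$. By the two-point Kac--Rice formula and \eqref{eq:KR}, the pairs with $|\xi|\le\xi_0$ contribute to $\E\mathcal Z^2$ at most
\[
(\E\mathcal Z)^2\int_{-\xi_0}^{\xi_0}e^{Cd|\xi|^3}\pi_d(\xi)\,d\xi.
\]
Here $\pi_d(\xi)\le C\sqrt d\,e^{-d\xi^2/4}$ is the density of the overlap of two independent uniform points, and $C$ does not depend on $\xi_0$. Fix $\xi_0$ so small that $C\xi_0\le1/8$. After the substitution $\xi=u/\sqrt d$, dominated convergence shows that the integral tends to one.

On $\mathcal E_a$ we have $G(a)=-E_\infty(1+\gamma/2)\sqrt d+O(1/d)$, which lies in the energy window of (F5) for large $d$. So the pairs with $\xi_0<|\xi|<1$ contribute at most $e^{(2\Theta-c)d}$. The pairs with $a'=\pm a$ contribute at most $2\E\mathcal Z$. By Proposition \ref{prop:first}, both contributions are $o((\E\mathcal Z)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
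By Propositions \ref{prop:first} and \ref{prop:second} and Chebyshev's inequality, $\mathcal Z\ge\frac12\E\mathcal Z\ge e^{\Theta d-o(d)}$ with probability tending to one. Also $\|G\|\le d^{p+1}$ with probability tending to one. Every point counted by $\mathcal Z$ has value $-(E_\infty+o(1))\sqrt d$. By Proposition \ref{prop:lab}, it is a non-degenerate local minimum that lies in an $\exp(d^\alpha)$-labyrinth.
\end{proof}

\end{document}
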